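# The Cost of Differential Privacy for Functionals of Bounded Gross Error Sensitivity

Claude

*Autonomous unpublished manuscript*

## Abstract

The Gross Error Sensitivity (GES) of a statistical functional gives a lower bound on the error of its differentially private estimators. When the GES and the range are bounded, this bound also matches the noise needed to make the plug-in estimator private. The plug-in estimator, however, need not be the best non-private one.

This work asks whether bounded GES makes privacy cheap in comparison with the *best* non-private estimator, and shows that it does not. We construct a functional whose GES is at most one at every distribution, and which can be estimated at rate $n^{-1/2}$ uniformly over all distributions, but whose $(\alpha,\delta)$-private estimators have error $\Omega(\alpha^{-1/6}n^{-1/2})$. We then determine the worst-case sample cost under strong privacy. If $n$ non-private samples give error $\varepsilon/4$, where $\varepsilon\ge e^{-\sqrt{\ln n}}$ is small and $\alpha\le 1/(\varepsilon n)$, then private error $\varepsilon$ takes $\Theta(n\ln n/\varepsilon+1/(\alpha\varepsilon))$ samples in the worst case. The GES accounts for only the second term.

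## 1. Introduction

A differentially private estimator (Dwork et al., 2006) must behave in nearly the same way when one record is replaced. Robust statistics asks for something similar: a small amount of contamination should have a small effect on the quantity being estimated. It is therefore natural to expect that robust quantities can be estimated privately with little loss.

Chaudhuri & Hsu (2012) made this expectation quantitative. They showed that a private estimator of a functional $T$ with gross error sensitivity $\Gamma$ has error at least of order $\Gamma/(\alpha n)$. They also showed that when the GES and the range of $T$ are bounded, some private estimator has error about

$$|T(F_n)-T(F)|+\frac{\Gamma}{\alpha n},$$

where $F_n$ is the empirical distribution of a sample from $F$.

The first term here is the error of one particular estimator, the plug-in, and it has no counterpart in the lower bound. This paper asks whether it can be replaced by the error of the best non-private estimator. A positive answer would mean that the GES is the whole cost of privacy for such functionals.

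We study the question under very favorable assumptions. The functional is real-valued, it has range and GES at most one everywhere, and the non-private estimator is accurate for *every* distribution. In particular, that estimator is already robust to contamination of the population.

We first show that the answer is still no. There is such a functional, estimable at the parametric rate, for which privacy multiplies the sample size by $\Omega(\alpha^{-1/3})$. This loss persists for fixed $\alpha$ as $n\to\infty$, when the GES term is negligible. There are similar functionals for every slower polynomial rate.

We next ask how large the loss can be at a given accuracy $\varepsilon$. It can be a factor of order $\varepsilon^{-1}\ln n$, at a privacy level where the GES bound predicts no loss at all. Finally, we show that this factor cannot be exceeded. Under strong privacy, the noisy plug-in estimator is thus optimal in the worst case.

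The lower bounds are our main contribution. They use distributions whose points are shares of a secret bit. Every sufficiently spread-out population of shares reveals the bit in a sample of size $n$. In any particular sample, though, the bit can be hidden by changing a few points, and this is enough to defeat a private estimator.

**Related Work**

The link between privacy and robust statistics is due to Dwork & Lei (2009). Avella-Medina (2021) calibrates noise to the GES of M-estimators, and Asi & Duchi (2020) give nearly instance-optimal private approximations to a given statistic. Subsample-and-aggregate (Nissim et al., 2007) applies to arbitrary estimators, at a sample cost of order $1/\alpha$ up to logarithmic factors. Smith (2011) shows that privacy is asymptotically free for suitably regular estimators at a fixed distribution. Our bounds concern the worst case over distributions.

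The closest positive results are for additive functionals of discrete distributions, where the plug-in estimator is suboptimal by a logarithmic factor (Valiant & Valiant, 2011; Jiao et al., 2015; Wu & Yang, 2016). Acharya et al. (2018a) show that for support coverage, which has bounded GES after normalization, this logarithmic gain survives privacy whenever $\alpha\ge n^{-a}$ for a constant $a<1$. Hao & Orlitsky (2019) give private estimators for further additive functionals. Our Theorem 2 shows that bounded GES alone does not imply such results.

Privacy costs beyond the GES term are known for testing problems with a promise on the distribution (Acharya et al., 2018b). We know of no earlier example for a functional of bounded GES that is estimable over all distributions.

Hopkins et al. (2023) and Asi et al. (2023) turn robust estimators into private ones. They require robustness to an adversary who sees the sample. Canonne et al. (2023) and Blanc & Valiant (2025) separate this from robustness to contamination of the population, for restricted families of distributions.

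Our construction borrows several ideas. Ben-David et al. (2023) use rare points that identify a distribution to separate learning from robust learning. A functional of bounded GES cannot depend on rare points, so we use rare *tuples* of ordinary points, by means of the secret sharing scheme of Ito et al. (1987). Lemma 4 is a variant of the smoothed estimators of Orlitsky et al. (2016). The upper bound applies the moment matching method of Valiant & Valiant (2011) and Wu & Yang (2016).

## 2. Preliminaries

Let $\mathcal F$ be the family of all distributions on $\mathbb R$. A functional is a measurable map $T:\mathcal F\to\mathbb R$. We write $F_n$ both for an i.i.d. sample of size $n$ from $F$ and for its empirical distribution. Total variation distance is denoted by $d_{\rm TV}$ and Hamming distance by $d_H$.

**Definition 1.** An algorithm $\mathcal A$ is *$(\alpha,\delta)$-differentially private* if $\Pr[\mathcal A(D)\in S]\le e^\alpha\Pr[\mathcal A(D')\in S]+\delta$ for every measurable $S$ whenever $d_H(D,D')=1$.

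**Definition 2.** The *gross error sensitivity* of $T$ at $F$ and at scale $\rho\in(0,1]$ is

$$\mathbf{GES}_\rho(T,F):=\sup_x\frac{|T((1-\rho)F+\rho\delta_x)-T(F)|}{\rho},$$

where $\delta_x$ is the point mass at $x$.

We use a form of bounded GES that is uniform in $F$ and covers every contaminating distribution.

**Condition 1** (Uniformly bounded sensitivity). For all $F,G\in\mathcal F$, we have $|T(F)-T(G)|\le d_{\rm TV}(F,G)$.

Under Condition 1, $\mathbf{GES}_\rho(T,F)\le1$ for all $F$ and $\rho$, and the range of $T$ lies in an interval of length one. The bounded range and bounded GES conditions of Chaudhuri & Hsu (2012) therefore hold at every $F$.

**Definition 3.** The *minimax risk* of $T$ is

$$\mathcal R_n(T):=\inf_{\mathcal A}\ \sup_{F\in\mathcal F}\ \mathbb E\,|\mathcal A(F_n)-T(F)|.$$

The *private minimax risk* $\mathcal R_n^{\alpha,\delta}(T)$ restricts the infimum to $(\alpha,\delta)$-differentially private algorithms.

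A *Poisson sample of mean $k$* from $F$ is an i.i.d. sample whose size is $\mathrm{Poisson}(k)$. Its counts in disjoint sets are independent Poisson variables. A set of vertices in a hypergraph is *independent* if it contains no edge.

## 3. Lower Bounds

We give two lower bounds. Both come from one construction, which is presented in Section 3.3.

### 3.1. Lower Bounds on the Convergence Rate

**Theorem 1.** *Pick any $\gamma\in(0,1/2]$, and let $r:=\lceil1/\gamma\rceil+1$. There are a functional $T$ satisfying Condition 1 and constants $c,C>0$ such that, for all $n\in\mathbb N$, $\alpha\in(0,1]$ and $\delta\in[0,\alpha]$,*

$$\mathcal R_n(T)\le Cn^{-\gamma}\qquad\text{and}\qquad \mathcal R_n^{\alpha,\delta}(T)\ge c\,\min\bigl\{1,\ (\alpha^{1/r}n)^{-\gamma}\bigr\}.$$

A single functional works for all $n$, $\alpha$ and $\delta$. The lower bound allows $\delta$ as large as $\alpha$, so it is not an effect of strict privacy. By Condition 1, the non-private estimator has error at most $Cn^{-\gamma}+\rho$ when the population is perturbed by $\rho$ in total variation. Robustness in this classical sense is thus not enough for efficient private estimation.

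**Example 1.** Take $\gamma=1/2$, so that $r=3$. For fixed $\alpha$ and large $n$, the private risk exceeds the non-private risk by a factor $\Omega(\alpha^{-1/6})$. For $\alpha=n^{-1/2}$, both the non-private risk and the GES term $1/(\alpha n)$ are $O(n^{-1/2})$, while the private risk is $\Omega(n^{-5/12})$.

The proof uses the following lemma, which provides a functional that is hard at one scale $k$.

**Lemma 1.** *There is an absolute constant $k_*$ for which the following holds. Let $k\ge k_*$ and $3\le r\le\sqrt k$ be integers. Let $\ell\ge1$, $\tau\in(0,1/16]$ and $\beta\in[1/k,1/4]$ satisfy*

$$\Bigl(\frac{\ell}{16\tau}\Bigr)^{r-1}\ge\frac{1000\,k}{\beta}.\tag{1}$$

*Then there are a finite set $\mathcal X_0$, which may be placed anywhere in $\mathbb R$, and a functional $T:\mathcal F\to[0,\tau]$ satisfying Condition 1, such that:*

*(a) $T(F)=0$ unless $F(\mathcal X_0)>15/16$.*

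*(b) For every integer $b\ge1$, some estimator with values in $[0,\tau]$ uses $6bk$ samples and has expected error at most $e^{4\ell}\sqrt{\tau/(bk)}+\tau(2\beta)^b$ at every $F$.*

*(c) If $\delta\le\alpha$ and $N\le\frac{k}{64}\bigl(\alpha\ln(6/\beta)\bigr)^{-1/r}$, then $\mathcal R_N^{\alpha,\delta}(T)\ge\tau/72$. This holds even if the supremum is restricted to distributions on $\mathcal X_0$.*

*Proof of Theorem 1.* Let $k$ range over the powers of two that are at least $\max\{k_*,r^2\}$. For each $k$, apply Lemma 1 with $\ell=1$, $\beta=1/4$ and $\tau=k^{-\gamma}/1024$. Inequality (1) holds because $(64k^\gamma)^{r-1}\ge4096k$. This gives functionals $T_k$ and sets $\mathcal X_k$, which we take to be disjoint.

Let $T:=\sup_kT_k$. It satisfies Condition 1, and by (a) at most one $T_k$ is nonzero at any $F$.

To estimate $T$, look for a set $\mathcal X_k$ that contains a strict majority of the first $\lceil n/2\rceil$ points. If there is one and $6k\le\lfloor n/2\rfloor$, run the estimator of $T_k$ on the remaining points with the largest possible $b$. Otherwise output $0$.

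If the estimator of $T_k$ is run, then $bk\ge n/36$, and by (b) its expected error for $T_k(F)$ is at most $3(bk)^{-\gamma}$. If $6k>\lfloor n/2\rfloor$, then $T_k\le(12/n)^\gamma$. Hence whichever $k$ is selected, the output is within $O(n^{-\gamma})$ of $T_k(F)$ in expectation. This settles the case $T(F)=0$. If $T(F)=T_k(F)>0$, then by (a) and Hoeffding's inequality this $k$ is selected except with probability $e^{-n/6}$. The first claim follows.

For the second claim, take the smallest admissible $k$ with $k\ge128\alpha^{1/r}n$. Since $(\ln24)^{1/r}\le2$, part (c) applies with $N=n$. We have $T=T_k$ on distributions supported in $\mathcal X_k$, so the private risk of $T$ is at least $k^{-\gamma}/(72\cdot1024)$. Finally, either $k$ is the smallest admissible power of two or $k\le256\alpha^{1/r}n$. $\square$

### 3.2. Lower Bounds on the Sample Size

How many more samples can privacy require at a given accuracy? We obtain the answer by letting $r$ grow with $n$.

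**Theorem 2.** *There are absolute constants $c>0$ and $n_*$ for which the following holds. For all $n\ge n_*$ and $\varepsilon\in[e^{-\sqrt{\ln n}},1/1152]$, there is a functional $T$ satisfying Condition 1 with $\mathcal R_n(T)\le\varepsilon/\ln n$, such that for all $a\in[0,1]$ and $\delta\le\alpha\le n^{-a}$,*

$$\mathcal R_N^{\alpha,\delta}(T)\ge\varepsilon\qquad\text{whenever}\qquad N\le c\,n\Bigl(\frac{\ln n}{\varepsilon}\Bigr)^{a}.$$

The non-private error here is $o(\varepsilon)$. The conclusion therefore cannot be avoided by allowing the private estimator a constant factor more error.

**Example 2.** Fix $\varepsilon$, and let $\alpha=n^{-1/2}$. The GES bound asks for only $O(\sqrt n)$ samples, far fewer than the $n$ used without privacy. Theorem 2 shows that $\Omega(n\sqrt{\ln n})$ samples can be necessary.

*Proof of Theorem 2.* Throughout, $n$ is sufficiently large. Let $\Lambda:=\varepsilon^{-1}\ln n$, and set

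$$k:=\lfloor n/6\rfloor,\qquad \ell:=\frac{\ln n}{16},\qquad \tau:=72\varepsilon,\qquad \beta:=(\ln n)^{-2}.$$

Let $\kappa:=\ell/(16\tau)=\Lambda/18432$, so that $1\le\ln\kappa\le\ln\Lambda\le2\sqrt{\ln n}$. Let $r$ be the least integer with $\kappa^{r-1}\ge n(\ln n)^3$. Then (1) holds, and $3\le\frac12\sqrt{\ln n}\le r\le\sqrt k$.

Take $T$ from Lemma 1. Part (b) with $b=1$ gives

$$\mathcal R_n(T)\le n^{1/4}k^{-1/2}+144\varepsilon(\ln n)^{-2}\le\varepsilon/\ln n.$$

By the minimality of $r$, we have $\kappa^r\le\kappa^2n(\ln n)^3\le ne^{5\sqrt{\ln n}}$. Hence $n^{1/r}\ge e^{-10}\kappa$. Also $(\ln(6/\beta))^{1/r}\le2$. The threshold in part (c) is therefore at least

$$\frac{k}{128}\,n^{a/r}\ge\frac{k}{128}\,(e^{-10}\kappa)^a\ge c\,n\Lambda^a.\qquad\square$$

### 3.3. Constructing the Functional

We now prove Lemma 1, using three lemmas from Appendix A. The functional will be positive when $F$ is spread out and nearly all of its mass lies on the shares of a string of odd parity.

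*Proof of Lemma 1.* Throughout, $k_*$ is sufficiently large. Set

$$M:=\frac{\ell k}{16\tau}\ge \ell k,\qquad m:=\lceil64M\rceil,\qquad M_0:=\lceil M/4\rceil,\qquad k_0:=\lceil k/8\rceil.$$

**The hypergraph.** By (1), $m(k_0/M_0)^r\le65M(k/M)^r\le\beta/12$. Also $q:=2\ln(6/\beta)/\binom{k_0}{r}\le1$. Lemma 3 then gives an $r$-uniform hypergraph on $[m]$ with two properties:

- (H1) At most a $2q$ fraction of the $r$-subsets of $[m]$ are edges.
- (H2) In every set of $M_0$ vertices, at most a $\beta$ fraction of the $k_0$-subsets are independent.

By averaging, (H2) also holds in every larger set of vertices. It implies that every independent set has fewer than $M/4$ elements.

**The shares.** Let $\mathcal I$ be the family of independent sets. Call a string $s\in\{0,1\}^{\mathcal I}$ *odd* or *even* according to the sum of its bits. For $i\in[m]$, the *share* of $s$ with *index* $i$ is

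$$x(i,s):=\bigl(i,\ (s_I)_{I\in\mathcal I:\ i\notin I}\bigr).$$

Let $\mathcal X_0$ be the set of all shares, identified with distinct real numbers. Let $W_s:=\{x(i,s):i\in[m]\}$. The shares have three properties:

- (S1) The shares of $s$ indexed by an edge determine $s$, because no $I\in\mathcal I$ contains the edge.
- (S2) If $s_I\ne s'_I$, then every point of $W_s\cap W_{s'}$ has its index in $I$. Thus $|W_s\cap W_{s'}|<M/4$ whenever $s\neq s'$.
- (S3) If $s$ and $s'$ differ only in coordinate $I$, then $x(i,s)=x(i,s')$ for all $i\in I$.

**The functional.** Let $h$ be the function in Lemma 4. Define

$$H(F):=\sum_{x\in\mathcal X_0}h(F\{x\}),\qquad \Delta(F):=\min_{s\text{ odd}}F(\mathbb R\setminus W_s),$$

$$g(z):=\tfrac19\min\bigl\{\tau,\max\{0,\tau-z\}\bigr\},\qquad T(F):=g\bigl(H(F)+\Delta(F)\bigr).$$

Since $|h'|\le4$, the functional $H$ is $8$-Lipschitz in total variation. The functional $\Delta$ is $1$-Lipschitz. So $T$ satisfies Condition 1. As $H\ge0$, the inequality $T(F)>0$ implies $\Delta(F)<\tau\le1/16$. This proves (a).

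**The non-private estimator.** From $6bk$ observations, form $3b$ independent Poisson samples of mean $k$. Their total size exceeds $6bk$ with probability at most $e^{-bk}$, in which case we output $0$. This adds at most $\tau e^{-bk}/9$ to the expected error, so we may analyze exact Poisson samples. Divide them into three groups of $b$, and proceed as follows.

1. Call an odd string a *candidate* if the first group contains its shares on some edge. If there is no candidate, output $0$.
2. Let $\hat s$ be a candidate for which $W_{\hat s}$ contains the most points of the second group.
3. For each sample of the third group, let $Z_x$ be the count of $x$ and let $Z'$ be the number of points outside $W_{\hat s}$. Compute $\sum_{x\in\mathcal X_0}\varphi(Z_x)+Z'/k$, with $\varphi$ from Lemma 4. Let $Y$ be the average of these $b$ values, and output $g(Y)$.

Condition on $\hat s$. By Lemma 4, $Y$ has mean $z:=H(F)+F(\mathbb R\setminus W_{\hat s})$. Its standard deviation is at most

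$$4e^{4\ell}\sqrt{\frac{H(F)}{bk}}+\sqrt{\frac{F(\mathbb R\setminus W_{\hat s})}{bk}}\le\sqrt{vz},\qquad v:=\frac{25e^{8\ell}}{bk}.$$

If $z\le2\tau$, then $\mathbb E|g(Y)-g(z)|\le\sqrt{2v\tau}/9$. If $z>2\tau$, then $g(z)=0$, and Markov's inequality gives

$$\mathbb E\,g(Y)\le\frac\tau9\Pr\bigl[|Y-z|>z/2\bigr]\le\frac{2\tau}{9}\sqrt{\frac vz}\le\frac{\sqrt{2v\tau}}9.$$

In both cases,

$$\mathbb E|g(Y)-g(z)|\le e^{4\ell}\sqrt{\tau/(bk)}.\tag{2}$$

Since $\hat s$ is odd, $0\le g(z)\le T(F)$. Hence (b) holds when $T(F)=0$.

Now suppose that $T(F)>0$, and let $s$ attain the minimum in $\Delta(F)$. If $\hat s=s$, then $g(z)=T(F)$. It remains to bound the probability that $s$ is not selected.

Call $x\in\mathcal X_0$ *heavy* if $F\{x\}>1/M$, and *light* otherwise. For $p>1/M$, Lemma 4 gives $h(p)\ge p\ell k/(4M)=4\tau p$. Since $H(F)<\tau$, the heavy points have total mass at most $1/4$. Since $F(W_s)>15/16$, the light points of $W_s$ have total mass at least $1/2$.

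We first show that $s$ is likely to be a candidate. Let $p_i:=F\{x(i,s)\}$ if this share is light, and $p_i:=0$ otherwise. Form a random set $U$ by including each $i$ independently with probability $Mp_i$. Form $J$ by keeping each element of $U$ independently with probability $k/(2M)$.

The set $J$ contains each $i$ independently with probability $kp_i/2$. This is at most $1-e^{-kp_i}$, because $kp_i\le1$. So $J$ is stochastically dominated by the set of indices of the shares of $s$ that appear in one Poisson sample.

We have $\mathbb E|U|\ge M/2$ and $\mathbb E|J|\ge k/4$. By Chernoff bounds, $|U|\ge M_0$ and $|J|\ge k_0$ except with probability $2e^{-k/32}$. Given $U$ and $|J|$, the set $J$ is a uniform subset of $U$ of that size. By (H2), the probability that $J$ contains no edge is thus at most $\beta+2e^{-k/32}\le2\beta$. The first group has $b$ independent samples, so $s$ fails to be a candidate with probability at most $(2\beta)^b$.

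We next show that no other candidate is likely to win. For $s'\ne s$, split $W_{s'}$ into its points outside $W_s$, its heavy points in $W_s$, and its light points in $W_s$. By (S2),

$$F(W_{s'})\le\tfrac1{16}+\tfrac14+\tfrac14=\tfrac9{16}.$$

Let $u:=F(W_s\setminus W_{s'})$ and $u':=F(W_{s'}\setminus W_s)$. Then $u-u'\ge3/8$ and $u+u'\le1$. In the second group, the counts in these two sets are independent Poisson variables with means $bku$ and $bku'$. By the Chernoff bound, $s'$ ties or beats $s$ with probability at most

$$\exp\bigl(-bk(\sqrt u-\sqrt{u'})^2\bigr)\le e^{-bk/16}.$$

By (S1), each set of $r$ points in the first group yields at most one candidate. The expected number of candidates is therefore at most $(bk)^r\le k^{br}$. The groups are independent, so some other candidate ties or beats $s$ with probability at most $(k^re^{-k/16})^b\le(2\beta)^b$.

Each of these two failures costs at most $\tau/9$, and also $e^{-bk}\le(2\beta)^b$. Together with (2), this proves (b).

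**The private lower bound.** Let $F^s$ be the uniform distribution on $W_s$. By Lemma 4,

$$H(F^s)=m\,h(1/m)\le2\ell k/m\le\tau/2.$$

Thus $T(F^s)$ has one common value, at least $\tau/18$, for all odd $s$. For even $s$, (S2) gives $\Delta(F^s)\ge1/2$, so $T(F^s)=0$.

We couple samples from the two cases. Draw $i_1,\dots,i_N$ independently and uniformly from $[m]$, and let $V$ be the set of indices drawn. Let $I$ consist of those elements of $V$ that lie in no edge contained in $V$. Then $I$ is an independent set. Draw a uniform odd string $s$, independently of the indices, and obtain $s'$ by flipping $s_I$. Let

$$D:=\bigl(x(i_j,s)\bigr)_{j\le N},\qquad D':=\bigl(x(i_j,s')\bigr)_{j\le N}.$$

Given the indices, $s'$ is a uniform even string, so it too is independent of the indices. Hence $D$ is an i.i.d. sample from $F^s$ given $s$, and $D'$ is an i.i.d. sample from $F^{s'}$ given $s'$.

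By (S3), $D$ and $D'$ differ at position $j$ only if $i_j\notin I$. Such a position belongs to a set of $r$ positions whose indices form an edge. By (H1), and because $k_0-r\ge k/16$,

$$\mathbb E\,d_H(D,D')\le r\binom Nr\cdot2q\le4r\ln(6/\beta)\Bigl(\frac{16N}{k}\Bigr)^r.$$

Under the hypothesis of (c), this is at most $4r\,4^{-r}/\alpha\le1/(4\alpha)$. Lemma 2 now shows that the private risk is at least $\tau/72$. $\square$

## 4. Upper Bounds

In this section, we show that the factor $\varepsilon^{-1}\ln n$ in Theorem 2 cannot be increased. The estimator is the plug-in with Laplace noise,

$$\mathcal A_T(F_N):=T(F_N)+\frac{Z}{\alpha N},$$

where $Z$ has density $e^{-|z|}/2$. Under Condition 1, replacing one record changes $T(F_N)$ by at most $1/N$. Hence $\mathcal A_T$ is $(\alpha,0)$-differentially private (Dwork et al., 2006).

**Theorem 3.** *Assume Condition 1 holds. There is an absolute constant $C$ such that, for all $n\ge2$, $N\ge1$ and $F\in\mathcal F$,*

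$$\mathbb E\,|\mathcal A_T(F_N)-T(F)|\le2\mathcal R_n(T)+C\Bigl(\frac{n\ln n}{N}+\frac1n\Bigr)+\frac1{\alpha N}.$$

To compare this with the lower bound, consider all $T$ that satisfy Condition 1 and $\mathcal R_n(T)\le\varepsilon/4$. Let $\mathcal N(n,\varepsilon,\alpha,\delta)$ be the supremum, over these $T$, of the least $N$ with $\mathcal R_N^{\alpha,\delta}(T)<\varepsilon$.

**Corollary 1.** *For all sufficiently large $n$, all $\varepsilon\in[e^{-\sqrt{\ln n}},1/1152]$, and all $\delta\le\alpha\le1/(\varepsilon n)$,*

$$\mathcal N(n,\varepsilon,\alpha,\delta)=\Theta\Bigl(\frac{n\ln n}{\varepsilon}+\frac1{\alpha\varepsilon}\Bigr),$$

*with absolute implied constants.*

At $\alpha=1/(\varepsilon n)$, the non-private sample size and the GES term both equal $n$, while the worst-case private sample size is $\Theta(\varepsilon^{-1}n\ln n)$. Within the range of the corollary, the GES term gives the right order exactly when $\alpha=O(1/(n\ln n))$.

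*Proof of Corollary 1.* The upper bound follows from Theorem 3.

For the first term of the lower bound, apply Theorem 2 with $a=1-\ln(1/\varepsilon)/\ln n$, so that $n^{-a}=1/(\varepsilon n)$. With $\Lambda=\varepsilon^{-1}\ln n$, we have $\Lambda^{1-a}=\exp(\ln(1/\varepsilon)\ln\Lambda/\ln n)\le e^2$.

For the second term, take $T(F)=F\{1\}$, which has $\mathcal R_n(T)\le n^{-1/2}$. Samples of size $N$ from $\delta_0$ and from $(1-4\varepsilon)\delta_0+4\varepsilon\delta_1$ differ in $4\varepsilon N$ positions on average. By Lemma 2, the private risk is at least $\varepsilon$ for $N\le1/(16\alpha\varepsilon)$. $\square$

*Proof of Theorem 3.* The noise contributes $1/(\alpha N)$, so it suffices to bound $\mathbb E|T(F_N)-T(F)|$. We do this by contaminating $F$ and $F_N$ slightly, so that $n$ samples cannot tell them apart. Set

$$L:=\lceil2\log_2n\rceil,\qquad B:=\frac L{4e},\qquad w:=\frac{2n}N,\qquad \eta:=8eLw.$$

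We may assume $\eta\le1$, since otherwise the claim follows from the bound on the range of $T$. In particular, $w\le B$ and $N\ge n$.

**Matching moments.** For a polynomial $P$ of degree at most $L$, Markov's inequality for polynomials states that $\max_{[0,B]}|P'|\le(2L^2/B)\max_{[0,B]}|P|$. Hence $|P(w)-P(0)|\le\eta\max_{[0,B]}|P|$.

By the Hahn–Banach and Riesz theorems, there is a signed measure $\sigma=\sigma_+-\sigma_-$ on $[0,B]$, of total variation norm at most $\eta$, with $\int P\,d\sigma=P(w)-P(0)$ for all such $P$. The positive measures

$$\lambda_0:=2n(\delta_0+\sigma_+),\qquad \lambda_1:=2n(\delta_w+\sigma_-)$$

then have equal moments of orders $0,\dots,L$, and each has mass at most $4n$.

**Random populations.** For a finite measure $\lambda$ on $[0,B]$, let $\{(u_j,x_j)\}$ be a Poisson process on $(0,B]\times\mathbb R$ with intensity $u^{-1}\lambda(du)\,F(dx)$. Define the random measure

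$$\Pi(\lambda):=\lambda\{0\}\,F+\sum_ju_j\delta_{x_j}.$$

Its expected mass is $\lambda([0,B])$. By superposition, we may write

$$\Pi(\lambda_0)=2nF+\Xi_0,\qquad \Pi(\lambda_1)=w\sum_{j\le N'}\delta_{X_j}+\Xi_1.$$

Here $X_1,X_2,\dots$ are i.i.d. from $F$, the variable $N'\sim\mathrm{Poisson}(N)$ is independent of them, and $\Xi_0,\Xi_1$ are random positive measures of expected mass at most $2n\eta$.

For $i\in\{0,1\}$, let $S_i$ be a Poisson process with intensity $\Pi(\lambda_i)$. By the marking theorem, $S_i$ can also be generated as follows. Independently for each $j\ge0$, draw a Poisson sample from $F$ of mean

$$\pi_j(\lambda_i):=\int\frac{e^{-u}u^j}{(j+1)!}\,\lambda_i(du),$$

and include $j+1$ copies of each of its points.

The laws of $S_0$ and $S_1$ are therefore within total variation distance $\sum_j|\pi_j(\lambda_0)-\pi_j(\lambda_1)|$. Expanding $e^{-u}$ and using the matched moments, this sum is at most

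$$4n\sum_{t>L}\frac{(2B)^t}{t!}\le4n\sum_{t>L}\Bigl(\frac{2eB}t\Bigr)^t\le4n\,2^{-L}\le\frac4n.\tag{3}$$

**Comparing the estimates.** Take any estimator on $n$ samples with maximum risk $\mathcal R$, and clip it to the smallest closed interval containing the range of $T$. Let $Y_i$ be its output on the first $n$ points of $S_i$ in random order. If $S_i$ has fewer than $n$ points, let $Y_i$ be a fixed value in that interval. Let $G^i$ be $\Pi(\lambda_i)$ normalized to mass one.

By Chebyshev's inequality, $N'\ge3N/4$ except with probability $16/n$. On that event, both measures $\Pi(\lambda_i)$ have mass at least $3n/2$. Each $S_i$ then has at least $n$ points, except with probability $6/n$. Given $\Pi(\lambda_i)$ and the number of points, these points are i.i.d. from $G^i$. Hence

$$\mathbb E|Y_i-T(G^i)|\le\mathcal R+O(1/n).$$

On the same event, $d_{\rm TV}(G^0,F)$ and $d_{\rm TV}(G^1,F_{N'})$ are at most the masses of $\Xi_0$ and $\Xi_1$, respectively, divided by $3n/2$. Moreover,

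$$\mathbb E\,d_{\rm TV}(F_{N'},F_N)\le\frac{\mathbb E|N'-N|}{N}\le N^{-1/2}\le \frac nN+\frac1n.$$

(The normalization of a zero measure may be defined arbitrarily.) Condition 1 now shows that $\mathbb E|Y_0-T(F)|$ and $\mathbb E|Y_1-T(F_N)|$ are both at most $\mathcal R+O(\eta+1/n)$.

By (3), $\mathbb E|Y_1-T(F)|\le\mathbb E|Y_0-T(F)|+4/n$. The triangle inequality gives

$$\mathbb E|T(F_N)-T(F)|\le2\mathcal R+O(\eta+1/n).$$

Since $\eta=O(n\ln n/N)$, taking the infimum over estimators proves the theorem. $\square$

## 5. Conclusions

Bounded GES controls the cost of making the plug-in estimator private, but it does not make privacy cheap relative to the best estimator. It limits the effect of contaminating the population, while an efficient estimator may still have to rely on a few points of the sample. In the range of Corollary 1, the resulting loss can be as large as any advantage that a non-private estimator can have over the plug-in.

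Two questions remain open. First, we have not determined the exact worst-case dependence on $\alpha$ when $\alpha>1/(\varepsilon n)$. In particular, we do not know whether the exponent $1/6$ in Example 1 is optimal. Second, our functionals are artificial and use very large finite domains, and it would be useful to know whether the same loss occurs when each record is short.

## A. Auxiliary Lemmas

The first lemma is the coupling argument of Chaudhuri & Hsu (2012), in the form for mixtures used by Acharya et al. (2018b).

**Lemma 2.** *Let $F$ and $G$ be random distributions with $T(F)=t$ and $T(G)=t'$ almost surely. Let $D$ and $D'$ be jointly distributed data sets of size $N$, such that $D$ is i.i.d. from $F$ given $F$, and $D'$ is i.i.d. from $G$ given $G$. If $\delta\le\alpha$ and $\mathbb E\,d_H(D,D')\le1/(4\alpha)$, then every $(\alpha,\delta)$-differentially private estimator has expected error at least $|t-t'|/4$ at some value of $F$ or $G$.*

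*Proof.* Suppose an output event has probabilities $p$ and $p'$ on two neighboring data sets. Then $p'\ge e^{-\alpha}(p-\delta)$, so $p-p'\le\alpha+\delta\le2\alpha$. By the triangle inequality, the laws of $\mathcal A(D)$ and $\mathcal A(D')$ are within total variation distance $2\alpha\,\mathbb E\,d_H(D,D')\le1/2$.

Integrate the inequality $|y-t|+|y-t'|\ge|t-t'|$ over the common part of the two laws, which has mass at least $1/2$. This gives

$$\mathbb E|\mathcal A(D)-t|+\mathbb E|\mathcal A(D')-t'|\ge|t-t'|/2.\qquad\square$$

**Lemma 3.** *Let $2\le r\le k_0\le M_0\le m$ be integers, and let $\beta\in(0,1)$. Suppose that $m(k_0/M_0)^r\le\beta/12$ and $q:=2\ln(6/\beta)/\binom{k_0}r\le1$. Then some $r$-uniform hypergraph on $[m]$ satisfies (H1) and (H2).*

*Proof.* Make each $r$-subset of $[m]$ an edge independently with probability $q$. By Markov's inequality, (H1) fails with probability at most $1/2$.

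Fix a set $U$ of $M_0$ vertices, and let $f(U)$ be the fraction of its $k_0$-subsets that are independent. Let $J_1,\dots,J_m$ be i.i.d. uniform $k_0$-subsets of $U$. Let $\nu_j$ be the number of $r$-subsets of $J_j$ that are contained in no earlier $J_i$.

Given the hypergraph, $f(U)^m$ is the probability that none of $J_1,\dots,J_m$ contains an edge. Averaging over the hypergraph first,

$$\mathbb E f(U)^m=\mathbb E(1-q)^{\nu_1+\dots+\nu_m}\le\mathbb E\,e^{-q(\nu_1+\dots+\nu_m)}.$$

Condition on $J_1,\dots,J_{j-1}$. These sets contain at most $m\binom{k_0}r$ subsets of size $r$, and each such subset lies in $J_j$ with probability at most $(k_0/M_0)^r$. The expected number of them in $J_j$ is thus at most $(\beta/12)\binom{k_0}r$. By Markov's inequality, $\nu_j\ge\frac12\binom{k_0}r$ except with probability $\beta/6$. Therefore

$$\mathbb E\bigl[e^{-q\nu_j}\mid J_1,\dots,J_{j-1}\bigr]\le\frac\beta6+e^{-\ln(6/\beta)}=\frac\beta3.$$

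It follows that $\mathbb Ef(U)^m\le(\beta/3)^m$, and so $\Pr[f(U)>\beta]\le3^{-m}$. There are at most $2^m$ sets $U$, so (H2) fails with probability at most $(2/3)^m<1/2$. Both properties therefore hold with positive probability. $\square$

**Lemma 4.** *For all $k\ge1$ and $\ell\ge1$, there are functions $h:[0,1]\to[0,1]$ and $\varphi:\{0,1,2,\dots\}\to\mathbb R$ such that, for all $p\in[0,1]$:*

1. $|h'(p)|\le4$.
2. $\frac p4\min\{1,\ell kp\}\le h(p)\le2\ell kp^2$.
3. *If $Z\sim\mathrm{Poisson}(kp)$, then $\mathbb E\,\varphi(Z)=h(p)$ and $\operatorname{Var}\varphi(Z)\le16e^{8\ell}h(p)/k$.*

*Proof.* Let $S(u):=(\sin u)/u$, with $S(0)=1$. Define

$$\psi(x):=e^{-x}S(\sqrt{\ell x})^2,\qquad h(p):=p\,(1-\psi(kp)).$$

Write $x=kp$ and $u=\sqrt{\ell x}$. Differentiating,

$$h'(p)=1-\psi(x)+x\psi(x)-e^{-x}S(u)\bigl(\cos u-S(u)\bigr).$$

Since $0\le\psi(x)\le e^{-x}$ and $|S|\le1$, the first claim follows.

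Taylor's theorem gives $1-S(u)^2\le u^2/3$ for all $u$. For $u\le1$, it also gives $1-S(u)^2\ge u^2/3-2u^4/45\ge u^2/4$. For $u\ge1$, we have $S(u)^2\le\sin^21\le3/4$. Hence

$$\tfrac14\min\{1,\ell x\}\le1-\psi(x)\le x+\ell x/3,$$

which proves the second claim.

For the third claim, expand

$$S(\sqrt{\ell x})^2=\sum_{i\ge0}a_ix^i,\qquad a_i=\frac{2(-4\ell)^i}{(2i+2)!}.$$

Let $c_0:=0$ and $c_z:=z!\,a_{z-1}$ for $z\ge1$, and define $\varphi(z):=(z-c_z)/k$. Then $\mathbb E\,c_Z=x\psi(x)$, so $\mathbb E\,\varphi(Z)=h(p)$. We have $c_1=1$, so $\varphi(0)=\varphi(1)=0$. Since $(2z)!\ge2(z!)^2$ for $z\ge1$, we also have $|c_z|\le(4\ell)^{z-1}/z!\le e^{4\ell}$.

It follows that $(z-c_z)^2\le2e^{8\ell}z(z-1)$ for every $z$, and so $\operatorname{Var}(Z-c_Z)\le2e^{8\ell}x^2$. For $x\ge1$, we instead use $\operatorname{Var}(Z-c_Z)\le2x+2e^{8\ell}\le4e^{8\ell}x$. Combining these bounds with the second claim,

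$$k^2\operatorname{Var}\varphi(Z)\le4e^{8\ell}x\min\{1,x\}\le16e^{8\ell}k\,h(p).\qquad\square$$
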